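# Designing Interventions for Cluster DAGs of a Prescribed Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interventional coarsening of a causal DAG clusters the variables whose marginals are shifted by the same environments. Tedesco and Markham [1] extend it to multi-target interventions and learn it from given environments. We ask what it costs to *choose* the environments so that no cluster holds more than $s$ of the $d$ variables, when the graph is unknown and each environment reveals which marginals it shifts. We determine the optimal competitive ratio against a designer who knows the graph, up to an absolute constant, for every $d$ and $s\le d/2$. The ratio is not monotone in the resolution. It is $\Theta(\log d)$ for $s=1$ and for $s=d/2$, and it rises to $\Theta(\sqrt{d/\log d})$ in between. The upper bound is attained by SIEVE, a randomized polynomial-time design, and the lower bound holds already on forests. We also show that the worst-case number of environments is $\Theta((d/s)\log 2s)$, whereas deterministic designs need at least $d-s$.

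## 1 Introduction

A cluster DAG describes a causal system through blocks of variables and the edges between them [3]. Its usefulness depends on the size of the blocks. Large blocks hide most of the causal structure, and they are costly to fit: in a linear Gaussian model, an edge between two blocks of size $s$ carries $s^2$ parameters. An experimenter would therefore like to set the resolution in advance.

Work on choosing interventions has mostly aimed at the fine-grained graph, along two lines. The first combines interventions with conditional independence tests. There, logarithmically many multi-target experiments identify any DAG [5, 6], and adaptive single-target search is within a factor $O(\log d)$ of a designer who knows the answer [7]. The second reads causal relations off changes in marginals [4, 9, 10, 11]. Appendix A discusses further connections.

Our starting point is the *interventional coarsening* of Madaleno et al. [2], in the multi-target form given by Tedesco and Markham [1]. Each variable has a signature, the set of environments that shift its marginal. Equal signatures define the blocks, and inclusion of signatures orders them. Tedesco and Markham suggest choosing interventions to refine this coarsening, but take the environments as given. We know of no bounds for the resulting design problem.

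The multi-target extension is what makes the problem interesting. On the empty graph, $m$ single-target environments leave a block of at least $d-m$ variables, while $m$ multi-target environments can create $2^m$ blocks. On other graphs, however, one upstream target can shift everything and mask all the other targets. A designer who knows the graph avoids this. We ask how much more it costs not to know the graph.

Write $q=d/s$ and $\kappa=q/\log q$. We prove that the optimal competitive ratio for reaching blocks of size at most $s$ is of order
$$
\rho(d,s)\;=\;\frac{\log d}{\log 2s}\;\kappa\,\log\Big(1+\frac s\kappa\Big).\tag{1}
$$

| Block size $s$ | Order of the optimal ratio |
|---|---|
| $1$ | $\log d$ |
| at most $\sqrt{d/\log d}$ | $s\log d/\log 2s$ |
| $\sqrt{d/\log d}$ (the peak) | $\sqrt{d/\log d}$ |
| at least $d^{1/2+\varepsilon}$ | $q\log d/\log q$ |
| $d/2$ | $\log d$ |

Not knowing the graph thus costs little at the finest and the coarsest resolutions, and a polynomial factor at intermediate ones.

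We contribute the following:

1. a design for large blocks, built on a procedure that halves any block with $O(\log d)$ environments in expectation;
2. a design for small blocks, which in fact separates all variables;
3. lower bounds matching these designs for every $d$ and $s$;
4. the optimal worst-case budget, and a proof that randomization is necessary.

## 2 Preliminaries

Logarithms are to base 2, and all constants in the formal statements are absolute. Throughout, $s$ is an integer with $1\le s\le d/2$, so $q\ge2$ and $\kappa\ge1$.

### 2.1 Graphs and signatures

Let $G$ be a DAG on $V=[d]$. The ancestors $\mathrm{an}(v)$ and the descendants $\mathrm{de}(v)$ both include $v$. For $R\subseteq V$, write $a_R(v)=|\mathrm{an}(v)\cap R|$. A *chain* is a set of nodes totally ordered by ancestry.

Environment $e$ intervenes on a target set $I_e\subseteq V$. It *shifts* $v$ if the marginal of $X_v$ differs from its observational marginal.

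**Assumption 1** (Exact shift patterns). An environment with targets $I$ shifts exactly $\mathrm{de}(I)$, and this set is observed.

This follows from interventional soundness and oracle shift tests, both of which the consistency theorem of [1] assumes. We need neither linearity nor faithfulness.

The signature of $v$ is $\sigma(v)=\{e:v\in\mathrm{de}(I_e)\}$, so $u\in\mathrm{an}(v)$ implies $\sigma(u)\subseteq\sigma(v)$. The *blocks* are the classes of equal signature, and they form a valid coarsening [1]. An environment *separates* two nodes if it shifts exactly one of them.

### 2.2 Designs

**Definition 2** (Design and competitive ratio). Let $\mathrm{opt}_s(G)$ be the least number of environments for which all blocks have size at most $s$.

A *design* knows $d$ and $s$ but not $G$. It chooses each target set, possibly at random, using the shift patterns seen so far. Let $T(G)$ be the number of environments it runs until all blocks have size at most $s$. The optimal competitive ratio is
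$$
\mathrm{CR}(d,s)=\inf_{\text{designs}}\ \max_G\ \frac{\mathbb E\,T(G)}{\mathrm{opt}_s(G)}.
$$

Targeting suffixes of a topological order shows that $\mathrm{opt}_s(G)\le\lceil q\rceil-1$, with equality on a directed path.

To *sample $R$ at rate $p$* means to run one environment that targets each node of $R$ independently with probability $p$.

Targeting each node on its own separates all nodes. In Theorems 5 and 8, a design that has not finished after $d$ environments falls back on this. It then uses at most $2d$ environments, and at most twice as many as it otherwise would. A failure event of probability $1/d$ therefore adds only $O(1)$ to its expected cost.

## 3 Method: SIEVE

SIEVE uses one design for large blocks (Section 3.2) and another for small blocks (Section 3.3). Both use the optimum only through the lemma of Section 3.1. Appendix B contains the proofs.

### 3.1 What a small optimum implies

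If a few environments suffice, then repeatedly deleting the nodes with few remaining ancestors soon empties the graph.

**Lemma 3** (Few layers). *Let $m=\mathrm{opt}_s(G)$.*

1. *$m\ge\log q$.*
2. *Let $V=R_1\supseteq R_2\supseteq\cdots$, where $R_{j+1}$ omits every $v\in R_j$ with $a_{R_j}(v)\le s$. Then $R_{m+2}=\emptyset$.*

### 3.2 Large blocks

The right sampling rate for splitting a set depends on how many ancestors its nodes have. The following procedure adjusts the rate as it goes.

**HALVE($B$).** Start with $W=B$ and $p=1/2$, and repeat:

1. Sample $W$ at rate $p$. Split $W$ into its shifted part $W^+$ and its unshifted part $W^-$.
2. If $|W^+|>|B|/2$, set $W\leftarrow W^+$ and $p\leftarrow p/2$.
3. If $|W^-|>|B|/2$, set $W\leftarrow W^-$ and $p\leftarrow\min(2p,1/2)$.
4. If neither holds, stop.

This cuts $B$ into mutually separated pieces of size at most $|B|/2$. For a partition $\Pi$, let SPLIT($\Pi$) apply HALVE recursively to every piece larger than $s$. Write $a_\Pi(v)$ for the number of ancestors of $v$ in its own part of $\Pi$.

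**Lemma 4** (Cost of splitting). *The expected number of environments used by HALVE($B$) is*
$$O\Big(\frac1{|B|}\sum_{v\in B}\log 2a_B(v)\Big),$$
*and that used by SPLIT($\Pi$) is $O\big(\frac1s\sum_{v\in V}\log 2a_\Pi(v)\big)$.*

The large-block design first makes $a_\Pi$ small, and then splits.

1. *Layer.* Set $R_1=V$. While $R_j\neq\emptyset$, sample $R_j$ at rate $1/(4s)$ in $\lceil24\ln d\rceil$ environments. Let $R_{j+1}$ be the set of nodes shifted in more than half of them, and run one environment with targets $R_{j+1}$. Let $J$ be the number of iterations.
2. *Cut.* For each $j\le J$, sample $R_j$ at rate $1/(4s)$ in $\lceil q/J\rceil$ further environments.
3. *Split.* Run SPLIT on the current blocks.

**Theorem 5** (Large blocks). *Let $m=\mathrm{opt}_s(G)$. The large-block design satisfies*
$$\mathbb E\,T(G)=O\big(m\log d+q\log(2+sm/q)\big).$$

### 3.3 Small blocks

This design keeps a set $R$ of remaining nodes, initially $V$, and targets only nodes of $R$. It *retires* nodes from $R$ while maintaining the invariant
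$$\text{every retired node is an ancestor of every node in its block.}\tag{2}$$
Further environments preserve (2). Once $R$ is empty, acyclicity forces all blocks to be singletons.

**PEEL.** Label $V$ by distinct binary strings of length $\lceil\log d\rceil$. For each position and each bit value, target the nodes of $R$ having that value at that position. Then retire every node that is alone in its block.

**Lemma 6** (Peeling). *If (2) holds, PEEL preserves it and retires every $v\in R$ with $a_R(v)=1$.*

Thus $s$ calls to PEEL retire all nodes with $a_R(v)\le s$, using $O(s\log d)$ environments. For $s\le s_0:=2^{64}$, these calls form one *phase*.

For $s>s_0$ we save a factor $\log s$. We would like to retire $x$ once it has often been targeted without any of its proper ancestors. That event cannot be observed, so we watch a *witness*: a node that has almost all the ancestors of $x$, but not $x$ itself. With $\ell=\lceil256\log d/\log s\rceil$, a phase has three steps.

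1. *Find witnesses.* Sample $R$ at rate $1/s$ in $n=s\ell$ environments. Let $N(z)$ count those that do not shift $z$, and let $N(x,z)$ count those that shift $x$ but not $z$. Call $z\in V$ a witness for $x\in V$ if
$$N(z)\ge n/8\quad\text{and}\quad 1\le N(x,z)\le n/\sqrt s.$$
Let $A_0$ be the set of $x\in R$ that have a witness, and fix one witness $z(x)$ for each.
2. *Thin.* For $j=0,1,\dots$, as long as $t_j:=3s/2^j\ge s^{3/4}$, perform $\ell$ sweeps. A sweep throws the nodes of $A_j$ independently and uniformly into $\lceil2^{13}t_j\rceil$ bins and targets each bin in its own environment. A node $x$ *scores* if its bin does not shift $z(x)$. Retire the nodes that score in at least $\ell/2$ sweeps, and let $A_{j+1}$ be the rest of $A_j$.
3. *Peel.* Call PEEL $\lceil4s^{3/4}\rceil$ times.

**Lemma 7** (One phase). *A phase uses $O(s\log d/\log2s)$ environments. Suppose (2) holds at its start. With probability at least $1-d^{-2}$, it preserves (2) and retires every $v\in R$ that had $a_R(v)\le s$ at the start.*

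The small-block design repeats phases until $R$ is empty.

**Theorem 8** (Small blocks). *The small-block design makes every block a singleton using $O(\mathrm{opt}_s(G)\,s\log d/\log2s)$ environments in expectation.*

### 3.4 SIEVE and its guarantee

SIEVE runs the small-block design if $s<\kappa$ and the large-block design otherwise. Both take polynomial time, and neither needs to know $\mathrm{opt}_s(G)$.

**Theorem 9** (Upper bound). *On every DAG, SIEVE satisfies $\mathbb E\,T(G)=O(\rho(d,s))\cdot\mathrm{opt}_s(G)$.*

## 4 Lower bounds

The hard instances hide a few influential nodes among many sinks.

**Definition 10** (Hub graph). Take disjoint *groups* of nodes and a DAG $H$ on the groups. In each group, $k$ nodes form a directed path of *hubs*. The other nodes of the group are *leaves*, and are children of its last hub. For each edge $g\to g'$ of $H$, the last hub of $g$ points to the first hub of $g'$. Nodes outside all groups are isolated.

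The design may know the groups and $H$, so that only the hubs are hidden. We take $H$ to be a path or a tree, and the skeleton of $G$ is then a forest.

On a path of groups, an environment can make progress only up to the first hub it targets.

**Proposition 11** (Path of groups). *Let $1\le k\le s/2$. For every design there is a hub graph $G$ with*
$$\mathrm{opt}_s(G)\le\frac{qk}{2s}+3\log q\qquad\text{and}\qquad\mathbb E\,T(G)\ge\frac{q\ln(1+k)}{24}.$$

For small $s$ we use a binary tree directed towards its root. The chance of being masked then roughly doubles from level to level, so an environment is informative at only a few levels.

**Proposition 12** (Tree of groups). *Let $d\ge64$, $s\le d^{1/3}$ and $h=\lfloor\frac16\log d\rfloor$. For every design there is a hub graph $G$ with*
$$\mathrm{opt}_s(G)\le4\log d\qquad\text{and}\qquad\mathbb E\,T(G)\ge\frac{h^2s}{2\log4s}.$$

**Theorem 13** (Optimal competitive ratio). *For all $1\le s\le d/2$,*
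$$\mathrm{CR}(d,s)=\Theta(\rho(d,s)).$$

For $s<\kappa$, the optimal ratio is attained by a design that separates all variables. In that range, settling for a cluster DAG improves the ratio by at most a constant factor.

The same tools give the worst-case budget, which is $\lceil q\rceil-1$ when the graph is known.

**Corollary 14** (Worst-case budget). *The least possible value of $\max_G\mathbb E\,T(G)$ is $\Theta(q\log2s)$. Every deterministic design needs at least $d-s$ environments on some directed path.*

**Remark 15** (Access to the samples). If only interventional soundness is assumed, the lower bounds also hold for designs that see the raw data. Let the $U_v$ be independent and uniform on $[0,1)$, and set
$$X_v=U_v+\mathbb 1\{v\in I,\text{ or }X_u\ge1\text{ for some parent }u\text{ of }v\}.$$
Then $X=U+\mathbb 1_{\mathrm{de}(I)}$, so the samples can be simulated from the shift pattern.

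## 5 Discussion

We determined the cost of steering the interventional coarsening to a prescribed resolution. Relative to a designer who knows the graph, the cost is logarithmic at both extremes and peaks at blocks of about $\sqrt{d/\log d}$ variables. The environments produced by SIEVE can be passed to COARSE [1], which under its own assumptions recovers the edges between blocks.

The analysis has four limitations. First, the designer controls the targets exactly and may choose arbitrarily many. Second, the shift tests are treated as an oracle, although effects can become weak along long paths. Third, the lower bounds concern designs that rely on shift patterns, or models that guarantee nothing more. Under faithfulness and causal sufficiency, joint distributions carry further information [5], and we make no claim about designs that use covariances or effect sizes in a linear Gaussian model. Fourth, the results are theoretical and the constants are not optimized. The witness step matters only asymptotically, and plain peeling loses at most a factor $O(\log2s)$.

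Natural next questions are the optimal ratio with bounded target sets, with few rounds of adaptivity, or with shifts that are sometimes missed.

# Supplementary Materials

## A Extended related work

**Learning from marginal shifts.** Tian and Pearl [4] already group variables by their patterns of marginal change under single-variable mechanism changes, and order the groups by inclusion. Later work learns transitive reductions [9] and causal orders [10] from single-target responses. Mazaheri et al. [11] recover the full DAG from the change sets of $O(d^2)$ hard interventions. None of these studies the cost of a prescribed block size.

**Experimental design.** Our benchmark is the analogue of the verification number of Choo et al. [7]. PEEL uses a strongly separating system, which Kocaoglu et al. [8] combine with hard interventions and independence tests to learn ancestral relations.

**Order theory.** The number $\mathrm{opt}_1(G)$ is the least $m$ for which the ancestral order has an injective order-preserving map into the subsets of $[m]$. Deciding whether such a map exists is NP-complete [12].

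**Borrowed techniques.** Splitting a digraph by reachability from random sets is used by Schudy [13]. That a random pivot reduces the number of remaining ancestors is a key step in Fineman [14]. Both have access to the graph. Estimating ancestor counts by sampling follows Cohen [15]. Random bins and entropy lower bounds are standard in group testing [16], and the rate rule in HALVE resembles exponential backoff.

## B Additional theory and proofs

We use two elementary facts repeatedly.

- For $0\le p\le1/2$, we have $1-p\ge4^{-p}$.
- For $v\in W$, list $\mathrm{an}(v)\cap W$ in reverse topological order as $u_0=v,u_1,u_2,\dots$. Suppose all targets lie in $W$ and $u_i$ is the only target in this list. Then $v$ is shifted, and no $u_j$ with $j>i$ is shifted.

### B.1 Layers

*Proof of Lemma 3.* With $m$ environments there are at most $2^m$ blocks, which gives part 1.

For part 2, let $\sigma$ be the signature map of an optimal set of environments. We show by induction that $|\sigma(v)|\ge j-1$ for all $v\in R_j$. Suppose this holds for $j$, and let $v\in R_j$ have $|\sigma(v)|=j-1$. Every ancestor $u\in R_j$ of $v$ has $\sigma(u)\subseteq\sigma(v)$ and $|\sigma(u)|\ge j-1$, so it lies in the block of $v$. Hence $a_{R_j}(v)\le s$ and $v\notin R_{j+1}$. Since signatures have at most $m$ elements, $R_{m+2}=\emptyset$. ∎

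### B.2 Large blocks

*Proof of Lemma 4.* Let $T_v$ be the number of steps of HALVE($B$) that begin with $v\in W$. Every step begins with $|W|>|B|/2$, so the number of steps is at most $\frac2{|B|}\sum_vT_v$. It suffices to show $\mathbb ET_v=O(\log2a_0)$, where $a_0=a_B(v)$.

Follow $v$ during these steps, and write $a=a_W(v)$ and $x=pa$. After the last of them, update $W$ and $p$ as if the part containing $v$ had been kept. Call a step *light* if it begins with $x\le1/4$, *heavy* if it begins with $x\ge2$, and *medium* otherwise. Fix a finite horizon, and let $N_l,N_h,N_m$ be the expected numbers of such steps before it.

*Medium steps.* Suppose $a\ge2$. The probability that exactly one ancestor of $v$ is targeted, and that it is among $u_0,\dots,u_{\lfloor a/2\rfloor-1}$, is
$$\lfloor a/2\rfloor\,p(1-p)^{a-1}\ge\tfrac x3\,4^{-x}\ge\tfrac1{192}.$$
This event at least halves $a$, so it occurs at most $\log a_0$ times.

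If $a=1$, then $p=1/2$. With probability at least $1/4$, $v$ is not targeted and at least half of the other nodes of $W$ are. This event at least halves $|W|-1$. It occurs at most twice, because $\lfloor1+(|B|-1)/4\rfloor\le|B|/2$. Hence $N_m\le192(\log a_0+2)$.

*Heavy steps.* Consider $\max(\log x,0)$, which starts at no more than $\log a_0$. No step raises it by more than 1, and a light step leaves it at 0. In a heavy step, $v$ is shifted with probability at least $1-e^{-2}>3/4$, and the quantity then falls by at least 1. Hence $N_h/2\le\log a_0+N_m$.

*Light steps.* Consider $\log(1/(2p))$, which is nonnegative and starts at 0. No step raises it by more than 1. In a light step $p\le1/4$, and $v$ is unshifted with probability at least $1-x\ge3/4$, in which case the quantity falls by 1. Hence $N_l/2\le N_m+N_h$.

Letting the horizon grow proves the bound for HALVE. In SPLIT, the sets $B\ni v$ passed to HALVE are larger than $s$, and each is at most half the size of the previous one. So $\sum_{B\ni v}1/|B|\le2/s$. Since $a_B(v)\le a_\Pi(v)$, the second bound follows. ∎

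*Proof of Theorem 5.* Consider one sample of $R_j$ in step 1. It shifts $v$ with probability at most $1/4$ if $a_{R_j}(v)\le s$, and with probability at least $3/4$ if $a_{R_j}(v)>8s$. By Hoeffding's inequality, the majority vote misclassifies such a node with probability at most $d^{-3}$.

With probability at least $1-1/d$, no node is misclassified in the first $d$ iterations. By the fallback of Section 2.2, we may condition on this event. Lemma 3 then gives $J\le m+1\le2m$, and every $v\in R_j\setminus R_{j+1}$ has $a_{R_j}(v)\le8s$.

Each $R_j$ is closed under taking descendants, so targeting it shifts exactly $R_j$. Every block therefore lies within one layer $R_j\setminus R_{j+1}$.

Fix $v$ in this layer, and list its ancestors in $R_j$ as $u_0,u_1,\dots$. Each sample of $R_j$ in step 2 separates $v$ from $u_i$ with probability at least
$$\frac i{4s}\Big(1-\frac1{4s}\Big)^{8s}\ge\frac i{64s}.$$
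So the partition $\Pi$ reached after step 2 satisfies
$$\mathbb E\,a_\Pi(v)\le\sum_{i\ge0}e^{-iq/(64sJ)}\le1+\frac{64sJ}q.$$
By Lemma 4 and Jensen's inequality, step 3 costs $O(q\log(2+sJ/q))$ in expectation. Steps 1 and 2 cost $O(J\log d+q)$. ∎

### B.3 Small blocks

*Proof of Lemma 6.* Retiring a singleton block preserves (2). Let $v\in R$ have $a_R(v)=1$. For each other $w\in R$, some environment targets $w$ and not $v$, and so separates them.

A retired node $w$ in the block of $v$ is a proper ancestor of $v$ by (2), so it has no ancestor in $R$. PEEL therefore never shifts $w$, whereas it does shift $v$. Hence $v$ ends alone in its block. ∎

*Proof of Lemma 7.* For $s\le s_0$ the claim follows from Lemma 6. Let $s>s_0$, so that $s^{1/8}\ge\max(256,\log s)$. The three steps use $s\ell$, $O(s\ell)$ and $O(s^{3/4}\log d)$ environments, which gives the stated cost.

Below, $R$ denotes the remaining set at the start of the phase. Write $a=a_R$ and $\Delta(y,z)=|(\mathrm{an}(y)\setminus\mathrm{an}(z))\cap R|$.

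*Witnesses.* The counts $N(z)$ and $N(y,z)$ are binomial with means $n\alpha$ and $n\alpha\beta$, where
$$\alpha=(1-1/s)^{a(z)},\qquad\beta=1-(1-1/s)^{\Delta(y,z)}.$$
Note that $\frac12\min(1,\Delta/s)\le\beta\le\Delta/s$.

Put $\theta=ns^{-7/8}\ge256\log d$. By Bernstein's inequality, a binomial variable with mean $\mu$ lies in $[\mu/2-\theta,\,3\mu/2+\theta]$ except with probability $2e^{-\theta/5}$. So all counts lie in their intervals except with probability $d^{-5}$. Condition on this. It has two consequences.

**(W1)** If $z$ is a witness for $y$, then $a(z)\le3s$ and $\Delta(y,z)\le s^{5/8}$.

Indeed, $N(z)\ge n/8$ forces $\alpha\ge1/16$, and hence $a(z)\le s\ln16$. Then $N(y,z)\le n/\sqrt s$ forces $\beta\le64/\sqrt s$, and hence $\Delta(y,z)\le128\sqrt s$.

**(W2)** If $z\in\mathrm{an}(x)$, $a(x)\le s$ and $s^{1/4}\le\Delta(x,z)\le\sqrt s/2$, then $z$ is a witness for $x$.

Indeed, $\alpha\ge1/3$, so $N(z)\ge n/6-\theta\ge n/8$. Moreover,
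$$0<\tfrac1{12}ns^{-3/4}-\theta\le N(x,z)\le\tfrac34ns^{-1/2}+\theta\le ns^{-1/2}.$$

*Thinning preserves (2).* Fix a stage $j$, a node $x\in A_j$, and a node $y$ with $x\notin\mathrm{an}(y)$ that step 1 did not separate from $x$. Then $z=z(x)$ is also a witness for $y$. By (W1), the set $D=(\mathrm{an}(y)\setminus\mathrm{an}(z))\cap R$ has at most $s^{5/8}$ elements, and $x\notin D$.

If $x$ scores in a sweep without being separated from $y$, then its bin meets $D$. The bin meets $D$ with probability at most $s^{5/8}/s^{3/4}=s^{-1/8}$, independently across sweeps. The probability that $x$ is retired in this stage while sharing a block with $y$ is therefore at most
$$2^\ell s^{-\ell/16}\le s^{-\ell/32}\le d^{-8}.$$
A union bound over $x$, $y$ and at most $d$ stages gives failure probability at most $d^{-5}$.

*Thinning makes progress.* We claim that, except with probability $d^{-5}$,
$$|\mathrm{an}(v)\cap A_j|\le t_j\quad\text{for all }j\text{ and all }v\in V\text{ with }a(v)\le3s.\tag{3}$$
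This holds for $j=0$. Assume it for $j$. Fix such a $v$ and a set $F\subseteq\mathrm{an}(v)\cap A_j$ of size $f=\lceil t_j/2\rceil$.

In each sweep, place the nodes outside $F$ first, and then those of $F$ one at a time. Call the placement of $x\in F$ *crowded* if its bin already holds a member of $F$ or an ancestor of $z(x)$. By (W1) and (3), at most $f+t_j\le2t_j$ bins do so. Each placement is thus crowded with conditional probability at most $2^{-12}$.

Since $N(x,z(x))\ge1$, the node $x$ is not an ancestor of $z(x)$. So if $x$ fails to score and is not crowded, it is the first member of $F$ in a bin that later receives a crowded member of $F$. Failures to score therefore number at most twice the crowded placements.

If no member of $F$ is retired, then at least $f\ell/4$ of the $f\ell$ placements are crowded. This has probability at most $2^{f\ell}2^{-3f\ell}$. There are at most $2^{2f}$ choices of $F$. Hence (3) fails for $v$ at $j+1$ with probability at most $2^{-f\ell}\le d^{-256}$, and a union bound proves the claim.

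*Peeling finishes.* Let $v\in R$ have $a(v)\le s$. After thinning, consider a chain of unretired ancestors of $v$. By (3), fewer than $s^{3/4}$ of its nodes have a witness.

List the others in ancestral order as $x_1,\dots,x_r$, and put $L=\lceil s^{1/4}\rceil$. Then
$$a(x_{i+L})-a(x_i)=\Delta(x_{i+L},x_i)\ge L.$$
As $x_{i+L}$ has no witness, (W2) shows that this difference exceeds $\sqrt s/2$. Since $a(x_r)\le s$, we get $r\le L(2\sqrt s+1)\le3s^{3/4}$.

Every such chain thus has fewer than $4s^{3/4}$ nodes. By Lemma 6, each call to PEEL shortens the longest one, so step 3 retires $v$. The total failure probability is at most $3d^{-5}\le d^{-2}$. ∎

*Proof of Theorem 8.* With probability at least $1-1/d$, the first $\mathrm{opt}_s(G)+1\le d$ phases all succeed. By Lemma 3 they empty $R$, and by (2) all blocks are then singletons. The fallback covers the remaining event. ∎

*Proof of Theorem 9.* If $s<\kappa$, then $\kappa\log(1+s/\kappa)\ge s$, and Theorem 8 gives the claim.

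Let $s\ge\kappa$ and $m=\mathrm{opt}_s(G)$. The function $m\mapsto\frac qm\log(2+sm/q)$ is decreasing, and $m\ge\log q$. So Theorem 5 bounds the ratio by $O(\log d+\kappa\log(2+s/\kappa))$. The second term is $O(\rho)$, because $s\ge\kappa$ and $\log d\ge\log2s$. The first is also $O(\rho)$, because
$$\kappa\log(1+s/\kappa)\ge\log(1+s)\ge\tfrac12\log2s.\qquad∎$$

### B.4 Lower bounds

Both propositions use the following three observations.

*Separating the sinks.* Divide the leaves and isolated nodes into at most $\lceil q\rceil$ parts of size at most $s$. Give the parts distinct nonzero binary codes, and for each position target the parts with a 1 there. This takes at most $3\log q$ environments, each of which shifts only its targets. They separate the parts from each other and from all hubs.

*Random hubs.* Choose the ordered list of hubs in each group uniformly and independently. It suffices to bound the average cost of a deterministic design. After each environment we disclose facts that together determine $\mathrm{de}(I)$. Each fact concerns the hubs of one group, and which facts are disclosed depends only on earlier facts. Given all facts so far, the groups therefore remain independent, each uniform over the hub lists consistent with its facts. Probabilities below are conditional on these facts.

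*Potentials.* Suppose a nonincreasing potential must fall by at least $\Phi$ before the design stops, and each environment lowers it by at most $c$ in conditional expectation. Summing over environments gives $\mathbb ET\ge\Phi/c$.

*Proof of Proposition 11.* Let $H$ be a path of $\lfloor q/2\rfloor\ge q/4$ groups, each with $2s$ nodes of which $k$ are hubs. The hubs form one directed path. Targeting every $s$-th hub in its own environment cuts it into pieces of size at most $s$. This gives the bound on $\mathrm{opt}_s$.

For each group, we keep an initial segment of its hubs disclosed. The other $r$ hubs form a uniformly random ordered list of distinct nodes from a candidate set $C$. Initially $r=k$ and $C$ is the whole group. Let $b=|C|-r$ be the number of leaves in $C$.

Given targets $I$, call a group *probed* if $I$ contains no hub of an earlier group and no disclosed hub of this group. For a probed group we disclose the following.

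- If the first targeted undisclosed hub is the $j$-th one, we disclose the first $j$ and remove them from $C$. Then $r$ falls by $j$ and $b$ is unchanged.
- If no hub is targeted, we say so, and $C$ becomes $C\setminus I$.

These facts determine $\mathrm{de}(I)$. In every environment, the leaves that remain in $C$ are either all shifted or all unshifted. They therefore share a block, so $b\le s$ when the design stops. Give each group the potential
$$\varphi=\ln(1+r)\,\frac{\max(b-s,0)}s.$$
It starts at $\frac12\ln(1+k)$ or more and ends at 0.

Consider a probed group with $r\ge1$. Let $\pi$ be the probability that one of its hubs is targeted.

In the first case, the probability of index $j$ is nonincreasing in $j$, by exchangeability of the hubs. The drop in $\varphi$ is at most $\ln\frac{1+r}{1+r-j}$, which increases with $j$. By Chebyshev's sum inequality, this case contributes at most
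$$\frac\pi r\sum_{j=1}^r\ln\frac{1+r}{1+r-j}=\frac\pi r\ln\frac{(r+1)^r}{r!}\le\pi$$
to the expected drop.

In the second case, let $i=|I\cap C|$. We may assume $1\le i\le b$, since otherwise this case contributes nothing. The drop is at most $ri/s$. Moreover,
$$\frac{\mathbb P(\text{exactly one hub is targeted})}{\mathbb P(\text{no hub is targeted})}=\frac{ir}{b-i+1}\ge\frac{ir}{2s},$$
so this case contributes at most $2\pi$.

Whether a group is probed is independent of its undisclosed hubs, and at most one probed group has a targeted hub. Hence $\sum_g\mathbb P(g\text{ is probed})\,\pi_g\le1$. The total potential thus falls by at most 3 per environment in expectation. It must fall by at least $\frac q8\ln(1+k)$, which proves the bound. ∎

*Proof of Proposition 12.* Index *units* by the binary strings $w$ of length less than $h$. Each unit is a directed path of $s$ groups, and each group has $2^hs$ nodes and one hub. The last groups of units $w0$ and $w1$ point to the first group of $w$. This uses at most $4^hs^2\le d$ nodes.

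The units downstream of $w$ are its prefixes. For $1\le i<h$, the sets
$$\{w:|w|<i\}\qquad\text{and}\qquad\{w:|w|<i\text{ or }w_i=1\}$$
are closed under taking prefixes, and together they distinguish all units. Targeting their hubs leaves the hubs in classes of size $s$. Hence $\mathrm{opt}_s\le2h+3\log q\le4\log d$.

The hub of each group $g$ is uniform on a candidate set $C_g$, initially the whole group. If no hub strictly upstream of $g$ is targeted, we disclose whether the hub of $g$ is targeted, and $C_g$ becomes $C_g\cap I$ or $C_g\setminus I$ accordingly. Otherwise all of $g$ is shifted and we disclose nothing about it. These facts determine $\mathrm{de}(I)$.

In each case the remaining candidates are all shifted or all unshifted. So $|C_g|\le s$ when the design stops. Since $\sum_w2^{-|w|}=h$, the potential
$$\sum_w2^{-|w|}\sum_{g\in w}\log|C_g|$$
must fall by at least $h^2s$.

Fix $I$. For a unit $w$, let

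- $p_w$ be the probability that some hub of $w$ is targeted;
- $x_w$ be the probability that no hub strictly upstream of $w$ is targeted;
- $y_w=1-x_w(1-p_w)$ be the probability that some hub in or upstream of $w$ is targeted.

By independence, $x_w=(1-y_{w0})(1-y_{w1})$, where $y=0$ for strings of length $h$.

Suppose no hub strictly upstream of $w$ is targeted. The facts about $w$ then have $s+1$ possible outcomes: the first group with a targeted hub, or none. The drop in $\sum_{g\in w}\log|C_g|$ equals minus the logarithm of the probability of the outcome. Its mean is therefore the entropy of the outcome. As the binary entropy of $p$ is at most $2\sqrt p$, this mean is at most
$$2\sqrt{p_w}+p_w\log s\le\sqrt{p_w}\,\log4s.$$
The expected drop of the whole potential is thus at most $\Psi_\emptyset\log4s$, where
$$\Psi_w=x_w\sqrt{p_w}+\tfrac12(\Psi_{w0}+\Psi_{w1})$$
and $\Psi=0$ for strings of length $h$.

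We show $\Psi_w\le2\sqrt{y_w}$ by induction from the longest strings. Write $x=x_w$, $p=p_w$ and $\bar y=(y_{w0}+y_{w1})/2$. By the induction hypothesis and concavity, $\Psi_w\le x\sqrt p+2\sqrt{\bar y}$. Hence
$$\tfrac14\Psi_w^2\le\bar y+x\sqrt{p\bar y}+\tfrac14x^2p\le\bar y+x\bar y+xp.$$
Since $x\le(1-\bar y)^2$, we have $x(1+\bar y)\le1-\bar y$, that is, $\bar y+x\bar y\le1-x$. Therefore $\frac14\Psi_w^2\le1-x+xp=y_w$.

In particular $\Psi_\emptyset\le2$. Each environment lowers the potential by at most $2\log4s$ in expectation, which proves the bound. ∎

*Proof of Theorem 13.* The upper bound is Theorem 9. For $d<64$, the lower bound follows from $\mathrm{CR}\ge1$. For $d\ge64$ there are three cases. In the first two we use $\kappa\log(1+s/\kappa)\le2s$.

- If $s\le d^{1/3}$, Proposition 12 gives the ratio $\Omega(s\log d/\log2s)=\Omega(\rho)$.
- If $d^{1/3}<s<\kappa$, then $\rho=O(s)$. Proposition 11 with $k=1$ gives $\mathrm{opt}_s\le4q/s$ and $\mathbb ET=\Omega(q)$, so the ratio is $\Omega(s)$.
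- If $s>d^{1/3}$ and $s\ge\kappa$, then $\rho\le3\kappa\log(1+s/\kappa)$. Apply Proposition 11 with $k=\max(1,\lfloor s/(2\kappa)\rfloor)\le s/2$. Since $k\le s/\kappa$, we have $\mathrm{opt}_s\le4\log q$. Since $(1+k)^3\ge1+s/\kappa$, the ratio is $\Omega(\kappa\log(1+s/\kappa))$. ∎

*Proof of Corollary 14.* For the upper bound, run $\lceil q\rceil$ environments, each targeting one uniformly random node. Each separates $v$ from its ancestor $u_i$ with probability at least $i/d$. The resulting partition satisfies
$$\mathbb E\,a_\Pi(v)\le\sum_{i\ge0}e^{-i/s}\le1+s.$$
By Lemma 4 and Jensen's inequality, SPLIT finishes with $O(q\log2s)$ environments in expectation.

For the lower bound, use Proposition 11 with $k=\lfloor s/2\rfloor$ if $s\ge2$, and a directed path if $s=1$.

Against a deterministic design, build a directed path from its source onwards. Whenever a nonempty target set misses the initial segment built so far, append one of its members to the segment. The segment then determines the shift pattern, and all nodes outside it are shifted. After $m$ environments, at least $d-m$ nodes still share a signature. Hence $m\ge d-s$. ∎
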